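# Superlinear Speedup in Group Size for Few-Round Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Few-round learning prepares an initial model from which a random group of $K$ out of $N$ clients can reach a good global model in $R$ rounds of federated learning (FL). The convergence bound of Park et al. (2021) has leading term $K^{-1}\epsilon^{-4}$ episodes for accuracy $\epsilon$, and rests on a first-order approximation. Standard variance-reduction bounds improve this to $K^{-1}\epsilon^{-3}$ at best. We show that this linear speedup in $K$ is not the limit. For losses with Lipschitz Hessians, we find an $\epsilon$-stationary point of the exact objective with leading term $K^{-3/2}\epsilon^{-3}$. The bound is dimension-free, holds for every local learning rate $\alpha\le 1/L$, and uses only gradients and Hessian-vector products. If derivatives of order $s\ge2$ are Lipschitz and can occasionally be uploaded, the leading term becomes $K^{-(s-1/2)}\epsilon^{-3}$. For every fixed $R$ and $s$, we prove a lower bound for all randomized protocols that query one model per round. It matches the leading term up to logarithms, and up to constants when $N/K$ is a positive power of $1/\epsilon$.

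## 1 Introduction

In FL [2], clients train a shared model while their data stay on their devices. Starting from scratch can take many communication rounds. Park et al. [1] proposed to move this cost to a preparation stage, where model-agnostic meta-learning (MAML) [3] produces an initialization suited to $R$ rounds of FL in a random group. We study how much communication this preparation requires.

### 1.1 Backgrounds and Main Contributions

**Motivation.** Let $F$ be the expected loss after $R$ rounds, $\Delta$ its initial optimality gap, $L$ the smoothness constant and $V_p$ the gradient variance across clients. With full batches and a tuned meta learning rate, Theorem 1 of [1] states that $\mathbb E\|\nabla F\|^2\le\epsilon^2$ is reached within

$$O\Big(2^RL\Delta\Big(\frac1{\epsilon^2}+\frac{V_p}{K\epsilon^4}\Big)\Big)\tag{1}$$

episodes. Its proof identifies $\nabla F$ with the first-order MAML direction, which is biased in general [4, 6]. We take (1) at face value as a benchmark, but all our guarantees concern the true gradient.

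**Goal and challenge.** We want the optimal dependence on $K$ and $\epsilon$ together. Averaging over $K$ clients naturally gains a factor $K$. In ordinary FL, per-client control variates can also cancel the client sampling noise. Here the trained model depends nonlinearly on the whole group, so $F$ has $\binom NK$ components and the cancellation is incomplete.

**Key idea.** All groups stay within about $K^{-1/2}$ of the trajectory that the entire population would follow. We expand each client's loss along this one trajectory, which gives a control variate for every group at once. With expansions of order $s$, the remaining gradient noise is $K^{-s/2}$ rather than $K^{-1/2}$.

**Main contributions.**

- We prove a **superlinear speedup**. With the other parameters fixed, the expected number of episodes is
$$O\Big(\frac{N}{\sqrt K\,\epsilon}+\frac1{\epsilon^2}+\frac1{K^{s-1/2}\epsilon^3}\Big).\tag{2}$$
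For $s=2$, the only assumption on the losses beyond those of [1] is a Lipschitz Hessian.
- We cover the **full range $\alpha\le1/L$**, with explicit dependence on $R$ and no bound on the gradients.
- We prove a **lower bound** showing that both exponents in the last term of (2) are optimal.

### 1.2 Related Works

**Meta-learning and few-round FL.** Convergence to stationary points is known for one-step MAML [4], multi-step MAML [5], and debiased or bilevel first-order variants [6, 7], all under Lipschitz Hessians. These analyses treat a task as an unstructured sample. Chu et al. [8] extend few-round pretraining to account for fairness across clients. We know of no earlier result on the optimal dependence on group size.

**Variance reduction.** Our outer recursion is that of SARAH and SPIDER [9, 10]. Its $\epsilon^{-3}$ rate is optimal for generic stochastic problems with mean-squared smoothness [11], and federated versions attain linear speedup [12]. The coefficient of $\epsilon^{-3}$ is the product of the noise in gradients and the noise in gradient differences. For a random group each is generally of order $K^{-1/2}$, which gives $K^{-1}\epsilon^{-3}$. The finite-sum version gives $\binom NK^{1/2}\epsilon^{-2}$.

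Taylor control variates appear in [13, 14], and per-client control variates in [15]. Separating the linear part of a statistic of a random subset goes back to Hoeffding [16]; see [17] for optimization of U-statistics. Our contribution is to build such estimators around the population trajectory and to determine the rate they yield.

**Lower bounds.** We use chains, random rotations and soft projections from [18], and the smooth progress indicator from [11]. Peng et al. [19] recently used weak signals spread over many individually smooth components to prove finite-sum lower bounds, and our chain follows the same principle. The new step is to place these components at the endpoints of group trajectories, so that they stay hidden even when all clients respond.

## 2 Proposed Meta-Training Algorithm

### 2.1 Problem Setup

**Problem formulation.** Client $k$ has loss $f_k:\mathbb R^d\to\mathbb R$, and $f=\frac1N\sum_kf_k$. A group $A$ is a uniformly random set of $K$ clients. For any quantity indexed by clients, the subscript $A$ denotes its average over $A$. As in the analysis of [1], each round consists of one exact local gradient step, and the same loss is used for adaptation and evaluation:

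$$\theta_A^0=\phi,\qquad \theta_A^{r+1}=\theta_A^r-\alpha\nabla f_A(\theta_A^r),\qquad F_A(\phi)=f_A(\theta_A^R),\qquad F=\mathbb E_AF_A .$$

We also use an exact gradient at $\theta_A^R$, so no assumption on mini-batch noise is needed.

**Communication.** In a round, the server sends one model to at most $K$ clients, who return derivatives at that model. An *episode* is a block of $2R+1$ rounds. One episode suffices to compute $\nabla F_A(\phi)$ by backpropagation with Hessian-vector products.

**Notation.** With $L,V_p,\rho,s$ as in Section 3, put

$$q=1+\alpha L,\quad Q=q^R,\quad \tau=\alpha LR,\quad \mu=\alpha\sum_{r=1}^Rq^{-r}=\frac{1-1/Q}L,\quad \nu=\sqrt{V_p/K},\quad \ell=\mu\nu .$$

For $\alpha\le1/L$ we have $\alpha/2\le\mu\le\min\{\alpha R,1/L\}$. Tensor norms are operator norms.

### 2.2 Meta-Training (Preparation Stage)

Training runs in phases. Each phase has an anchor $a$, with population trajectory $a_0=a$ and $a_{r+1}=a_r-\alpha\nabla f(a_r)$.

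**Algorithm 1** Anchored Meta-Training for Few-Round Learning

**Input:** initial model $\phi^0$, number of phases $P$, phase length $n$. Set $a=\phi^0$ and repeat Lines 1–5 for $P$ phases.

1. Compute $a_0,\dots,a_R$ and the client gradients there, polling the clients $K$ at a time.
2. If $\|\nabla f(a_R)\|>24Q\nu$, repeat the *shift* $a\leftarrow a_1$ until $\|\nabla f(a_R)\|\le12Q\nu$.
3. Set $\phi_0=a$. Let $u_0$ be the average of $n$ independent copies of $Y(a)$, defined below.
4. For $i=0,\dots,n-1$, set $\phi_{i+1}=\phi_i-\frac\ell n\frac{u_i}{\|u_i\|}$, with $0/0=0$. Draw a fresh $Y$ and set $u_{i+1}=u_i+Y(\phi_{i+1})-Y(\phi_i)$.
5. Set $a\leftarrow\phi_n$.

**Output:** let $\bar u$ be the average of $\|u_i\|$ over all $Pn$ steps. Return a uniformly random $\phi_i$ among the steps with $\|u_i\|\le2\bar u$.

#### 2.2.1 Taylor Models of a Group

Let $\xi_{k,r}=\nabla f_k(a_r)-\nabla f(a_r)$. Define the radius $b_A$ of a group by

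$$b_A^2=3\Big(\ell^2+\mu\alpha\sum_{r<R}q^{-r-1}\|\xi_{A,r}\|^2+\mu^2\|\xi_{A,R}\|^2\Big).$$

Let $P_{A,r}$ be the Taylor polynomial of $f_A$ at $a_r$. Its degree is $s$ if $\rho(Qb_A)^{s-1}\le L/2$, and $2$ otherwise. Define

$$\hat\theta^0=\phi,\qquad\hat\theta^{r+1}=\hat\theta^r-\alpha\nabla P_{A,r}(\hat\theta^r),\qquad \hat F_A(\phi)=P_{A,R}(\hat\theta^R),\qquad E_A=F_A-\hat F_A .$$

Put $\omega_A=b_A^s/\mathbb E_Ab_A^s$. Below, $B$ is a group drawn with probability $\omega_B/\binom NK$. The server knows these probabilities after Lines 1–2.

#### 2.2.2 Gradient Estimators (Lines 3–4)

**Option I: vector messages ($s=2$).** Let $H_{k,r}=\nabla^2f_k(a_r)$. Client $k$ has $2R+1$ affine maps $\mathcal T_{k,1},\dots,\mathcal T_{k,2R+1}$, in this order:

- forward maps $z\mapsto(I-\alpha H_{k,r})z-\alpha\xi_{k,r}$, for $r=0,\dots,R-1$;
- the middle map $z\mapsto H_{k,R}z+\nabla f_k(a_R)$;
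- backward maps $z\mapsto(I-\alpha H_{k,r})z$, for $r=R-1,\dots,0$.

By the chain rule, applying $\mathcal T_{A,1},\dots,\mathcal T_{A,2R+1}$ to $\phi-a$ gives $\nabla\hat F_A(\phi)$. This takes one episode.

Let $T_{k,i}$ be the linear part of $\mathcal T_{k,i}$. Bars on maps denote population averages. Starting from $\bar z_0=0$ and $y_{k,0}=0$, define

$$\bar z_i=\bar{\mathcal T}_i(\bar z_{i-1}),\qquad y_{k,i}=\bar T_iy_{k,i-1}+\mathcal T_{k,i}(\bar z_{i-1})-\bar z_i,\qquad c_k=y_{k,2R+1}.\tag{3}$$

Then $\sum_ky_{k,i}=0$ for every $i$. With $A$ uniform and independent of $B$, use

$$Y(\phi)=\nabla\hat F_A(\phi)-c_A+\nabla E_B(\phi)/\omega_B .$$

The individual $c_k$ are never formed. They cancel in Line 4, and Line 3 needs only one known linear combination of them. Since (3) is linear in $y$, this combination costs $O(N/K)$ episodes of Hessian-vector products.

**Option II: tensor messages ($s\ge2$).** Once per phase, every client uploads its derivatives up to order $s$ at $a_0,\dots,a_R$. The server can then evaluate every $\nabla\hat F_A$ without communication. Use

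$$Y(\phi)=\mathbb E_A\nabla\hat F_A(\phi)+\nabla E_B(\phi)/\omega_B .$$

### 2.3 Testing (Deployment Stage)

Deployment is unchanged: a group runs $R$ ordinary FL rounds from the returned model.

## 3 Convergence Analysis

The first two assumptions are Assumptions 1 and 3 of [1].

**Assumption 1.** *Each $\nabla f_k$ is $L$-Lipschitz.*

**Assumption 2.** *For all $\phi$, $\frac1N\sum_k\|\nabla f_k(\phi)-\nabla f(\phi)\|^2\le V_p$.*

**Assumption 3.** *For an integer $s\ge2$, each $\nabla^sf_k$ is $\rho$-Lipschitz, and $\mathbb E_A\|\nabla f_A(\phi)-\nabla f(\phi)\|^s\le\nu^s$ for all $\phi$.*

For $s=2$, the moment condition follows from Assumption 2. Some regularity beyond Assumption 1 is needed for $\nabla F$ to exist. For example, if $N=K=R=1$ and $f(\phi)=\phi+\frac12\max\{\phi,0\}^2$, then $F'$ jumps from $1$ to $1-\alpha$ at zero.

Throughout this section, Assumptions 1–3 hold, $\alpha\in(0,1/L]$, and $F(\phi^0)-\inf F\le\Delta<\infty$. Constants $C$ depend only on $s$. Three lemmas lead to the main theorem, and the Supplementary Material contains the proofs.

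**Lemma 1.** *Line 2 terminates. If it performs $I$ shifts, it decreases $F$ by at least $I\alpha\nu^2$.*

Let $\mathcal B$ be the ball of radius $\ell$ around the anchor after Line 2.

**Lemma 2.** *We have $\mathbb E_Ab_A^s\le C\ell^s$. On $\mathcal B$, the map $\nabla E_A$ is bounded by $C\rho Q^{s+1}b_A^s$ and is $C\rho Q^{s+1}b_A^{s-1}$-Lipschitz. Also, $\nabla F$ is $L_F$-Lipschitz on $\mathcal B$, with $L_F=C(Q^2L+\rho Q^{s+1}\ell^{s-1})$.*

**Lemma 3.** *Define*

$$\sigma=\begin{cases}\big(\rho Q^3\mu^2V_p+\tau(1+\tau)Q^2\sqrt{V_p}\big)/K&\text{for Option I},\\[2pt] \rho Q^{s+1}\mu^s(V_p/K)^{s/2}&\text{for Option II}.\end{cases}$$

*For $\phi,\phi'\in\mathcal B$, writing $\operatorname{Var}X=\mathbb E\|X-\mathbb EX\|^2$, we have*

$$\mathbb EY(\phi)=\nabla F(\phi),\qquad\operatorname{Var}Y(a)\le C\sigma^2,\qquad\operatorname{Var}\big(Y(\phi)-Y(\phi')\big)\le C\sigma^2\|\phi-\phi'\|^2/\ell^2 .$$

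**Theorem 1.** *Let $0<\epsilon\le\min\{\nu,\Delta/\ell\}$. Take $P=\lceil9\Delta/(\epsilon\ell)\rceil$ and $n=\lceil C(\sigma^2/\epsilon^2+L_F\ell/\epsilon)\rceil$ with $C$ large enough. The output $\hat\phi$ of Algorithm 1 satisfies $\mathbb E\|\nabla F(\hat\phi)\|^2\le\epsilon^2$, and the number $T$ of episodes, including all polling, satisfies*

$$\mathbb ET\le C\Delta\Big(\frac N{K\ell\epsilon}+\frac{Q^2L}{\epsilon^2}+\frac{\sigma^2}{\ell\epsilon^3}\Big).\tag{4}$$

Since $\ell\propto K^{-1/2}$ and $\sigma\propto K^{-s/2}$, this gives (2). The variance of order $K^{-1}$ in [1] has become one of order $K^{-s}$. For Option II, the last term of (4) is

$$C\Delta\rho^2Q^{2s+2}\ell^{2s-1}\epsilon^{-3}.\tag{5}$$

## 4 Lower Bound

We give the protocol more information than Algorithm 1 uses. In each round it names one point and learns all $N$ losses in an arbitrarily small neighborhood of that point, including all derivatives. It may be adaptive and randomized.

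**Theorem 2.** *For every $R\ge1$ and $s\ge2$, there are $c,C>0$, depending only on $R$ and $s$, with the following property. Suppose*

$$N\ge2K,\qquad\alpha\le1/L,\qquad\rho\ell^{s-1}\le L,\qquad\Delta\ge C\nu^2/L,\qquad\epsilon\le\rho\ell^s/C,$$

*and*

$$t:=\max\Big\{8,\Big\lceil\frac{4\log(\rho\ell^s/\epsilon)}{\log(N/K)}\Big\rceil\Big\}\le K .$$

*Suppose a protocol guarantees $\mathbb E\|\nabla F(\hat\phi)\|^2\le\epsilon^2$ in every dimension, for all losses satisfying Assumptions 1–3 and $F(0)-\inf F\le\Delta$. Then on some such instance its expected number of rounds is at least*

$$c\,t^{-(s-1/2)}\,\Delta\rho^2\ell^{2s-1}\epsilon^{-3}.$$

For fixed $R$, this is (5) up to the factor $t^{s-1/2}$, which is at most polylogarithmic.

For a concrete regime, fix $R,s,\alpha,L,\rho,V_p,\Delta$, and let $N=K^2$ and $\epsilon=K^{-\gamma}$ for a fixed $\gamma\ge s-\frac12$. For large $K$, all the conditions hold, $t$ is bounded, and the last term of (2) dominates. The optimal number of rounds is then

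$$\Theta\big(K^{-(s-1/2)}\epsilon^{-3}\big).$$

For $s=2$, Option I attains it.

## 5 Conclusion

Meta-training for few-round FL benefits more than linearly from larger groups, because their trajectories concentrate around a common path. Lipschitz Hessians give a speedup of $K^{3/2}$ in the leading term, and each further order of smoothness and moment control gives another factor $K$. These exponents are optimal among protocols that query one model per round.

# Supplementary Material

## A Proof of Lemmas

Write $\|X\|_2=(\mathbb E\|X\|^2)^{1/2}$. Assumption 1 gives $\|\theta_A^{r+1}-a_{r+1}\|\le q\|\theta_A^r-a_r\|+\alpha\|\xi_{A,r}\|$. Hence

$$\|\theta_A^r-a_r\|\le q^r\Big(\|\phi-a\|+\alpha\sum_{j<r}q^{-j-1}\|\xi_{A,j}\|\Big).\tag{6}$$

### A.1 Proof of Lemma 1

Gradient steps decrease each $f_A$, so $F\le f$ and $f$ is bounded below. Therefore $\gamma_i:=\|\nabla f(a_{R+i})\|$ tends to zero, and the loop terminates.

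Apply (6) with anchor $a_i$ and $\phi=a_i$ to get $\|\theta_A^R-a_{R+i}\|_2\le Q\ell$. Expanding $f_A$ at $a_{R+i}$ and using $L\ell\le\nu$ gives

$$|F(a_i)-f(a_{R+i})|\le Q\ell(\gamma_i+\nu)+\tfrac L2Q^2\ell^2\le\frac{Q\nu}L(\gamma_i+2Q\nu).\tag{7}$$

Suppose $I\ge1$, so that $\gamma_0>24Q\nu$ and $\gamma_I\le\gamma_0/2$. Let $S=\frac\alpha2\sum_{i<I}\gamma_i^2$. The descent inequality gives $f(a_R)-f(a_{R+I})\ge S$. Since $\gamma_{i+1}\ge(1-\alpha L)\gamma_i$, we have $\gamma_i^2-\gamma_{i+1}^2\le2\alpha L\gamma_i^2$. Thus

$$S\ge\frac{\gamma_0^2-\gamma_I^2}{4L}\ge\frac{3\gamma_0^2}{16L}.$$

The errors (7) at $i=0$ and $i=I$ sum to at most $2Q\nu\gamma_0/L\le\gamma_0^2/(12L)\le S/2$. So $F(a_0)-F(a_I)\ge S/2\ge I\alpha\nu^2$. ∎

### A.2 Proof of Lemma 2

The bound $\mathbb Eb_A^s\le C\ell^s$ follows from Assumption 3 and Minkowski's inequality in $L^{s/2}$, applied to $b_A^2$.

**Step 1: Preliminary bounds**

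Fix $A$ and $\phi\in\mathcal B$. Write $b=b_A$, $d_r=q^rb$, $\theta^r=\theta_A^r$, $P_r=P_{A,r}$ and $g=\nabla f_A(\theta^R)$. By (6) and Cauchy–Schwarz,

$$\|\theta^r-a_r\|\le d_r,\qquad \mu\|g\|\le24Q\ell+b+\mu LQb\le26Qb.\tag{8}$$

Let $\Lambda=(L/\rho)^{1/(s-1)}$, and let $\rho_j$ be the Lipschitz constant of $\nabla^jf_A$. The Landau–Kolmogorov inequality [21] states that if $|h|\le M_0$ on $\mathbb R$ and $h^{(p-1)}$ is $M_p$-Lipschitz, then $|h^{(i)}|\le C_pM_0^{1-i/p}M_p^{i/p}$ for $0<i<p$. Apply it to the second derivative of $f_A$ along lines. Since a symmetric tensor attains its norm on the diagonal, we obtain

$$\rho_j\le C\rho\Lambda^{s-j}\qquad(1\le j\le s).\tag{9}$$

We may assume $f_A\in C^3$. This is automatic for $s\ge3$. For $s=2$, mollify $f_A$ while keeping $f$ and the $a_r$ fixed. This preserves $L$ and $\rho$, and $b_A,\nabla F_A,\nabla\hat F_A$ converge pointwise, so the conclusions pass to the limit.

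**Step 2: Comparing the two trajectories**

Let $m$ be the degree of $P_r$. Set $\rho'=\rho$ if $m=s$, and $\rho'=\rho_2$ otherwise. We claim that

$$\|\nabla^jf_A(\theta^r)-\nabla^jP_r(\hat\theta^r)\|\le C\rho'd_r^{m+1-j}\qquad(j=1,2,3;\ 0\le r\le R).\tag{10}$$

Put $\delta_r=\|\theta^r-\hat\theta^r\|$, and note that $\alpha\sum_{i\ge1}q^{-i}=1/L$.

If $m=2$, then $P_r$ is $L$-smooth. Hence $\delta_{r+1}\le q\delta_r+\alpha\rho'd_r^2/2$, and so $\delta_r\le\rho'd_r^2/(2L)$. This proves (10) for $j=1$. The cases $j=2,3$ follow because $\nabla^2P_r=\nabla^2f_A(a_r)$.

If $m=s\ge3$, then $\rho d_r^{s-1}\le L/2$. As long as $\delta_r\le d_r$, Taylor's theorem gives

$$\delta_{r+1}\le q\delta_r+\alpha\rho(2d_r)^s/s!\le q\delta_r+2\alpha\rho d_r^s .$$

By induction, $\delta_r\le2\rho d_r^s/L\le d_r$. The left side of (10) is at most $\rho_j\delta_r+\rho(2d_r)^{s+1-j}$. Now (9) and $d_r\le\Lambda$ give (10).

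**Step 3: Comparing gradients**

Let $\kappa=\rho'(Qb)^{m-1}$. Define $M_r=I-\alpha\nabla^2f_A(\theta^r)$ and $\hat M_r=I-\alpha\nabla^2P_r(\hat\theta^r)$. By (10),

$$\sum_{r<R}\|M_r-\hat M_r\|\le C\mu\kappa .$$

A product of $i$ consecutive factors of either kind has norm at most $Cq^i$. For $m=2$, every factor has norm at most $q$. For $m\ge3$, use the last display and $\mu\kappa\le1/2$. By telescoping, corresponding products differ by at most $Cq^i\mu\kappa$.

Define $J_r=M_{r-1}\cdots M_0$ and $v_r=M_r\cdots M_{R-1}g$, and let $\hat J_r,\hat v_r$ be their counterparts for $\hat F_A$. Using (8) and (10),

$$\|J_r-\hat J_r\|\le Cq^r\mu\kappa,\qquad\|v_r-\hat v_r\|\le Cq^{R-r}\kappa Qb.\tag{11}$$

In particular, $\|\nabla E_A\|=\|v_0-\hat v_0\|\le CQ^2\kappa b$.

**Step 4: Comparing Hessians**

The chain rule gives

$$\nabla^2F_A=J_R^\top\nabla^2f_A(\theta^R)J_R-\alpha\sum_{r<R}J_r^\top\nabla^3f_A(\theta^r)[v_{r+1}]J_r,\tag{12}$$

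and likewise for $\hat F_A$. The first terms differ by at most $CQ^2(L\mu\kappa+\kappa)\le CQ^2\kappa$.

Since $\alpha\sum_{r<R}q^{R+r}=Q^2\mu$, the second term of (12) has norm at most $Q^2\mu\rho_2\|g\|\le C\rho_2Q^3b$. For $m=2$, this is at most $CQ^2\kappa$, and its counterpart vanishes.

For $m\ge3$, both third derivatives have norm at most $CL/\Lambda$. Change one factor at a time, using (10) and (11). The second terms then differ by at most

$$CQ^2\mu\Big(\rho(Qb)^{s-2}\|g\|+\frac L\Lambda\mu\kappa\|g\|+\frac L\Lambda\kappa Qb\Big)\le CQ^2\kappa,$$

where we used (8), $\mu L\le1$ and $Qb\le\Lambda$.

Finally, $\kappa\le C\rho(Qb)^{s-1}$. This is immediate if $m=s$, and otherwise follows from (9) and $Qb\ge\Lambda/2$. Both claims about $E_A$ follow. Also, (12) and (9) give

$$\|\nabla^2F_A\|\le Q^2L+C\rho\Lambda^{s-2}Q^3b\le CQ^2\big(L+\rho(Qb)^{s-1}\big).$$

Averaging over $A$ gives $L_F$. ∎

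### A.3 Proof of Lemma 3

Unbiasedness follows from the definition of $\omega_B$ and from $\mathbb Ec_A=0$. By Lemma 2 and $b_B\ge\ell$, the map $\nabla E_B/\omega_B$ is bounded by $C\rho Q^{s+1}\ell^s$ and is $C\rho Q^{s+1}\ell^{s-1}$-Lipschitz. This settles Option II. For Option I, it remains to treat $\nabla\hat F_A-c_A$.

**Step 1: A sampling inequality**

Let vectors $y_k$ and matrices $D_k$ each sum to zero over the clients. Suppose $\|D_k\|\le\beta$, and write $|y|^2=\frac1N\sum_k\|y_k\|^2$. Then

$$\|y_A\|_2\le|y|/\sqrt K,\qquad\|D_Ay_A\|_2\le28\beta|y|/K.\tag{13}$$

The first bound follows from the variance formula for sampling without replacement.

For the second, sums over $A$ and over its complement are negatives of each other, so we may assume $K\le N/2$. Draw the members $k_1,\dots,k_K$ in order. Following [20], define

$$S_j=\frac N{N-j}\sum_{i\le j}D_{k_i},\qquad U_j=\frac N{N-j}\sum_{i\le j}y_{k_i}.$$

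These are martingales: the increment $dS_j$ equals $\frac N{N-j}(D_{k_j}-\mathbb E[D_{k_j}\mid\text{past}])$, and similarly for $dU_j$. Hence $\|dS_j\|\le4\beta$ and $\|dU_j\|_2\le2|y|$. It follows that $\|U_j\|_2\le2\sqrt K|y|$, and $\|S_jv\|_2\le4\sqrt K\beta\|v\|$ for fixed $v$. Now write

$$S_KU_K=\sum_jdS_j\,U_{j-1}+\sum_jdS_j\,dU_j+\sum_jS_{j-1}\,dU_j .$$

The first sum has orthogonal terms, so its $L^2$ norm is at most $8K\beta|y|$. The second obeys the same bound by the triangle inequality. The third has orthogonal terms, each satisfying

$$\mathbb E\|S_{j-1}dU_j\|^2\le\frac8N\sum_k\mathbb E\|S_{j-1}y_k\|^2\le128K\beta^2|y|^2 .$$

Its norm is therefore at most $12K\beta|y|$. Since $K^2\|D_Ay_A\|\le\|S_KU_K\|$, (13) follows.

**Step 2: Variance at the anchor**

Let $z_i$ be the result of applying the first $i$ maps of group $A$ to zero. Put $w_i=z_i-\bar z_i-y_{A,i}$. By (3),

$$w_0=0,\qquad w_i=T_{A,i}w_{i-1}+(T_{A,i}-\bar T_i)y_{A,i-1}.$$

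Let $\pi_i$ bound $\|T_{A,2R+1}\cdots T_{A,i+1}\|$ for all $A$, and let $\beta_i$ bound $\|T_{k,i}-\bar T_i\|$ for all $k$. Let $\eta_i$ bound the root mean square of $y_{k,i-1}$ over clients. By (13),

$$\|w_{2R+1}\|_2\le\frac{28}K\sum_i\pi_i\beta_i\eta_i .$$

The following values are valid, where $j$ counts the earlier maps of the same type.

| Map | $\pi_i$ | $\beta_i$ | $\eta_i$ |
|---|---|---|---|
| forward | $q^{R-j-1}LQ$ | $2\alpha L$ | $q^j\mu\sqrt{V_p}$ |
| middle | $Q$ | $2L$ | $Q\mu\sqrt{V_p}$ |
| backward | $q^{R-j-1}$ | $2\alpha L$ | $q^jQ(1+48\tau)\sqrt{V_p}$ |

To check the last column, note that $\bar z_i=0$ for $i\le R$. So the forward maps add $-\alpha\xi_{k,r}$ in (3), and the middle map adds $\xi_{k,R}$. After the middle map, the root mean square is at most $(LQ\mu+1)\sqrt{V_p}=Q\sqrt{V_p}$. Each backward map then adds at most $2\alpha Lq^j\|\nabla f(a_R)\|\le48\alpha Lq^jQ\sqrt{V_p}$.

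Using $L\mu\le\min\{1,\tau\}$, we get

$$\|w_{2R+1}\|_2\le C\tau(1+\tau)Q^2\sqrt{V_p}/K\le C\sigma .$$

Since $\nabla\hat F_A(a)-c_A=\bar z_{2R+1}+w_{2R+1}$, its variance is at most $C\sigma^2$.

**Step 3: Variance of differences**

For $v=\phi-\phi'$, we have $\nabla\hat F_A(\phi)-\nabla\hat F_A(\phi')=T_{A,2R+1}\cdots T_{A,1}v$. Subtracting $\bar T_{2R+1}\cdots\bar T_1v$ leaves

$$\sum_iT_{A,2R+1}\cdots T_{A,i+1}(T_{A,i}-\bar T_i)\bar T_{i-1}\cdots\bar T_1v .$$

Each centered matrix acts on a deterministic vector. By the first bound in (13), this sum has $L^2$ norm at most $C(1+\tau)Q^2L\|v\|/\sqrt K$. Since $L\ell\le\tau\sqrt{V_p/K}$, this is at most $C\sigma\|v\|/\ell$. ∎

## B Proof of Theorem 1

**Step 1: Estimation error**

Put $\delta=\epsilon/9$, $\eta=\ell/n$ and $e_i=u_i-\nabla F(\phi_i)$. All iterates of a phase lie in $\mathcal B$, and within a phase the $e_i$ form a martingale. Lemma 3 and the choice of $n$ give

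$$\mathbb E\|e_i\|^2\le\frac{C\sigma^2}n+n\frac{C\sigma^2\eta^2}{\ell^2}\le\delta^2,\qquad L_F\eta\le2\delta .$$

**Step 2: Descent**

Each step satisfies $F(\phi_{i+1})\le F(\phi_i)-\eta\|u_i\|+\eta\|e_i\|+\eta\delta$. Let $\bar e$ be the average of $\|e_i\|$ over all steps, and let $I$ be the total number of shifts. Summing and applying Lemma 1,

$$\bar u+\frac{I\alpha\nu^2}{P\ell}\le\frac\Delta{P\ell}+\delta+\bar e\le2\delta+\bar e.\tag{14}$$

Thus $\mathbb E\bar u^2\le9\delta^2$. At least half of the steps have $\|u_i\|\le2\bar u$, so the mean squared error at the output is at most $2\delta^2$. Therefore

$$\mathbb E\|\nabla F(\hat\phi)\|^2\le8\,\mathbb E\bar u^2+4\delta^2\le76\delta^2\le\epsilon^2 .$$

**Step 3: Counting episodes**

Apart from shifts, each phase takes $O(N/K+n)$ episodes. We have $P\le10\Delta/(\epsilon\ell)$. Since $L_F\ell\le C(Q^2L\ell+\sigma)$, we also have $n\le C(1+Q^2L\ell/\epsilon+\sigma^2/\epsilon^2)$. These costs are bounded by (4).

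Each shift needs one new population gradient, which takes $\lceil N/K\rceil$ rounds. By (14), $\mu\le\alpha R$ and $\epsilon\le\nu$,

$$\mathbb EI\le\frac{4\Delta}{\alpha\nu^2}\le\frac{4R\Delta}{\ell\epsilon}.$$

Shifts therefore add $O(N\Delta/(K\ell\epsilon))$ episodes in expectation. ∎

## C Proof of Theorem 2

In this section, constants depend only on $R$ and $s$, and auxiliary symbols are defined afresh.

**Step 1: A chain hidden in $n$ components**

Fix a smooth nondecreasing $\psi$ that equals $0$ on $(-\infty,\frac14]$ and $1$ on $[\frac12,\infty)$. Let $x=(x_1,\dots,x_B)$ with $x_j\in\mathbb R^D$. For each block $j$, independently draw a uniformly random orthonormal frame $z_{j,1},\dots,z_{j,n}$. Put

$$u_j=\frac1{\sqrt n}\sum_iz_{j,i},\qquad\tilde x_j=\frac{x_j}{\sqrt{1+\|x_j\|^2}},\qquad\lambda_j=\langle u_j,\tilde x_j\rangle,\qquad\lambda_0=1 .$$

Define

$$H=\frac{\|x\|^2}{80}-\sum_{j=1}^B\psi(\lambda_{j-1})(1+\lambda_j),\qquad w_j=\psi(\lambda_{j-1})\Big[1-\psi\Big(\sum_{l\ge j}\psi(2\lambda_l)\Big)\Big],$$

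$$V_0=H+\sum_jw_j\lambda_j,\qquad Z_i=-\sum_jw_j\langle z_{j,i},\tilde x_j\rangle .$$

Then $V_0+n^{-1/2}\sum_iZ_i=H$. We need three properties.

*(a) We have $|Z_i|\le1$ and $V_0\ge-2B-1$. The derivatives of $Z_i$ of orders $1,\dots,s+1$, and of $V_0$ of orders $2,\dots,s+1$, are bounded by $C$.*

On the support of $w_j$, we have $\lambda_{j-1}\ge\frac14$ and $\sum_{l\ge j}\psi(2\lambda_l)\le\frac12$. So these supports are disjoint, which gives the bounds on values. The derivatives of $x_j\mapsto\tilde x_j$ are bounded independently of $D$. The inequality $\psi'^2\le2\|\psi''\|_\infty\psi$, valid for nonnegative functions, bounds the gradient of $\sum_{l\ge j}\psi(2\lambda_l)$ on the support of $w_j$. Its higher derivatives are bounded because it is a sum over separate blocks. The same applies to $H$ after splitting into even and odd $j$. The chain rule gives (a).

*(b) If $\lambda_B<\frac12$, then $\|\nabla H\|\ge\frac1{40}$.*

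Take the first $j$ with $\lambda_j<\frac12$, and let $\omega=(1+\|x_j\|^2)^{-1/2}$. For some $\beta\ge1$,

$$\nabla_{x_j}H=-\beta\omega(u_j-\lambda_j\tilde x_j)+x_j/40 .$$

- If $\|x_j\|\le2$, its component along $-u_j$ is at least $5^{-3/2}-\frac1{20}>\frac1{40}$.
- If $\|x_j\|>2$ and $\lambda_j\le0$, its component along $x_j$ is at least $\frac1{20}$.
- If $\|x_j\|>2$ and $\lambda_j>0$, its component orthogonal to $u_j$ has norm at least $\frac{\sqrt5}{40}\sqrt{\frac45-\frac14}>\frac1{40}$.

*(c) Suppose $\lambda_l<\frac18$ for all $l\ge j$. Near $x$, the function $V_0-\|x\|^2/80$ involves only the variables and frames of blocks before $j$. The function $Z_i$ is determined near $x$ by those frames and $z_{j,i}$.*

Indeed, locally $\psi(\lambda_l)=\psi(2\lambda_l)=0$ for $l\ge j$. Hence $w_l=0$ for $l>j$, and $w_j=\psi(\lambda_{j-1})$. The two remaining terms of $V_0$ containing $\lambda_j$ cancel.

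**Step 2: Parameters and families of groups**

For small constants $c_1$, $c_0$ and $c_2$, chosen in that order, set

$$h=\frac{c_1\nu}{\sqrt t},\quad\delta=2^{-R-2}\alpha h,\quad\sigma_1=c_0\rho\delta^s,\quad n=\Big\lfloor\Big(\frac{\sigma_1}{320\cdot2^R\epsilon}\Big)^2\Big\rfloor,\quad B=\Big\lfloor\frac{c_2\Delta}{\epsilon\delta}\Big\rfloor .$$

The bounds on $\mu$ and the hypothesis $\rho\ell^{s-1}\le L$ give

$$c\ell/\sqrt t\le\delta\le\ell/\sqrt t,\qquad\sigma_1\sqrt t\le c_0L\delta,\qquad\sigma_1\delta\le\nu^2/L.\tag{15}$$

Since $t=O(\log(\rho\ell^s/\epsilon))$, a large enough $C$ in the theorem ensures $n\ge256$, $\sigma_1\ge2\epsilon$ and $B\ge1$.

Mark the first $M=\lceil tN/K\rceil\le N$ clients, and let $S$ be the set of marked members of $A$. The mean of $|S|$ lies in $[t,t+1]$, and its variance is at most its mean. Chebyshev's inequality gives $\Pr(|S|\ge t/2)\ge\frac12$.

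Each particular set of size at least $t/2$ has probability at most $(K/N)^{t/2}\le1/(4n)$, by the definition of $t$. We can therefore greedily form $n$ disjoint families $\mathcal S_1,\dots,\mathcal S_n$ of such sets, with probabilities $p_i\in[\frac1{4n},\frac1{2n}]$.

**Step 3: The losses**

The model is $(x,y)$ with $y\in\mathbb R^M$. Let $g_k=Kh(e_k-\mathbf 1/N)$, where $e_k$ is the $k$th basis vector for $k\le M$ and zero otherwise. Then $g_A=h(\mathbf 1_S-\frac KN\mathbf 1)$, which we also write as $g_S$.

Put $\kappa=1-\alpha L/2\ge\frac12$, $\beta_r=\alpha\sum_{i=0}^{r-1}\kappa^i$ and $\chi(y)=1-\psi(\|y\|^2/4)$. Thus $\chi=1$ for $\|y\|\le1$, and $\chi=0$ for $\|y\|\ge2$. Define

$$V(x)=\frac{\sigma_1\delta}{4\sqrt n}V_0(x/\delta),\qquad Z(x,y)=\sigma_1\delta\sum_i\frac{Z_i(x/\delta)}{4np_i}\sum_{S\in\mathcal S_i}\chi\Big(\frac{y-\beta_Rg_S}\delta\Big),$$

$$f_k(x,y)=V(x)+Z(x,y)+\frac L4\|y\|^2-\langle g_k,y\rangle .$$

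Distinct centers $\beta_Rg_S$ are at least $\alpha h\ge8\delta$ apart, so the bumps are disjoint. By (a), $\|\nabla Z\|\le C\sigma_1$, and the $j$th derivatives of $V$ and $Z$ are bounded by $C\sigma_1\delta^{1-j}$ for $2\le j\le s+1$. For small $c_0$, (15) gives $\|\nabla^2V\|+\|\nabla^2Z\|\le L/2$ and $\|\nabla^{s+1}f_k\|\le\rho$.

The variance across clients is at most $K^2h^2M/N\le Kh^2(t+1)$. Also, $\|g_A\|\le h(\sqrt{|S|}+\sqrt{t+1})$, and the $j$th factorial moment of $|S|$ is at most $(t+1)^j$. Hence $\mathbb E\|g_A\|^s\le C(h\sqrt t)^s$. For small $c_1$, Assumptions 1–3 all hold.

Finally, $F(0)\le f(0)\le0$, while

$$\inf F\ge\mathbb E\inf f_A\ge-C\epsilon\delta B-\sigma_1\delta-\nu^2/L\ge-\Delta$$

for small $c_2$.

**Step 4: Stationarity requires finishing the chain**

We claim that

$$\lambda_B(x/\delta)<\tfrac18\quad\Longrightarrow\quad\|\nabla F(x,y)\|\ge2\epsilon\ \text{ for every }y.\tag{16}$$

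Let $\Psi(x)$ be the result of $R$ gradient steps on $V$. If $Z$ were absent, the trajectory would end at $\Psi(x)$ in the first variable, and the second variable would follow $y^r=\kappa^ry+\beta_rg_A$.

*Case $\|y\|<\delta$.* Every center has a coordinate equal to $\beta_Rh(1-K/N)$. For $r<R$, every coordinate of $\beta_rg_A$ is smaller than this by at least $\alpha\kappa^{R-1}h/2\ge4\delta$. So the trajectory meets no bump before time $R$.

At time $R$, it lies in the interior of the flat part of its own bump if $S\in\bigcup_i\mathcal S_i$, and outside all bumps otherwise. Averaging over $A$ gives

$$F(x,y)=\frac{\sigma_1\delta}{4\sqrt n}H(\Psi(x)/\delta)+(\text{a function of }y).$$

By (c), each gradient step multiplies $x_B$ by a number in $[0,1]$, so $\lambda_B$ stays below $\frac18$. The singular values of the Jacobian of $\Psi$ are at least $2^{-R}$. By (b),

$$\|\nabla F\|\ge\frac{2^{-R}\sigma_1}{160\sqrt n}\ge2\epsilon .$$

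*Case $\|y\|\ge\delta$.* Including $Z$ moves the endpoint by at most $C\alpha\sigma_1$. Hence

$$\nabla f_A(\theta_A^R)=G-(0,\kappa^Rg_A)+O(\sigma_1),\qquad G=\big(\nabla V(\Psi(x)),\tfrac L2\kappa^Ry\big).$$

The Jacobian of $\theta_A^R$ is $\operatorname{diag}(I,\kappa^RI)+O(\alpha\sigma_1/\delta)$. We have $\mathbb Eg_A=0$, $\mathbb E\|g_A\|\le\nu$, $\alpha\sigma_1/\delta\le c_0$ and $\alpha\nu/\delta\le C\sqrt t$. Therefore

$$\|\nabla F\|\ge(2^{-R}-Cc_0)\|G\|-C\sigma_1\sqrt t,$$

with $C$ independent of $c_0$. Since $\|G\|\ge2^{-R-1}L\delta$, (15) shows that the right side is at least $\sigma_1\ge2\epsilon$ for small $c_0$. This proves (16).

**Step 5: Finishing the chain takes $\Omega(nB)$ rounds**

Let $n'=\lfloor n/256\rfloor$. Split the first $n'B$ queries into $B$ stages of length $n'$, and count the output as one more query. Each query meets at most one bump, so it involves at most one $Z_i$.

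Consider a simulated interaction. In stage $j$, reveal all frames before block $j$. Whenever a query involves $Z_i$, also reveal $z_{j,i}$. Answer with the local formulas from (c), which use only revealed vectors. The simulated and true interactions agree as long as every query in each stage $j$ has $\lambda_l(x/\delta)<\frac18$ for all $l\ge j$.

Fix a simulated query in stage $j$ and a block $l\ge j$. At most $n'$ vectors of that block have been revealed, and their contribution to $u_l$ has norm at most $\sqrt{n'/n}\le\frac1{16}$. Given the past, the rest of $u_l$ is uniform on a sphere of radius at most one, in a subspace of dimension at least $D-n$. By Chebyshev's inequality,

$$\Pr\big(\lambda_l\ge\tfrac18\big)\le\frac{256}{D-n}.$$

Take $D\ge n+1024n'B^2$. A union bound shows that, with probability at least $\frac34$, no query violates the condition.

Now suppose the expected number of rounds is at most $n'B/4$ on every instance. With probability at least $\frac34$, the protocol stops before round $n'B$. So with probability at least $\frac12$, its output has $\lambda_B<\frac18$. By (16), $\mathbb E\|\nabla F(\hat\phi)\|^2\ge2\epsilon^2$ on average over the frames, and hence for some fixed frames. This contradicts the protocol's guarantee.

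Some instance therefore requires an expected number of rounds greater than

$$\frac{n'B}4\ge\frac{c\,\sigma_1^2\Delta}{\delta\epsilon^3}\ge c\,t^{-(s-1/2)}\Delta\rho^2\ell^{2s-1}\epsilon^{-3}.\qquad∎$$

## D Discussion on the Convergence Bound

**When the gain appears.** Unlike (1), bound (4) depends on $N$, because the server occasionally polls every client. Polling costs only order $\epsilon^{-1}$, so the improvement applies once $\epsilon$ is below an inverse polynomial in $N$ and $K$. For fixed $N$ and extremely small $\epsilon$, enumerating all groups eventually gives an $\epsilon^{-2}$ rate. Some restriction like $t\le K$ is therefore necessary in Theorem 2, and ours allows $\epsilon$ to be exponentially small in $K$.

**Dependence on $R$.** If $\alpha\le1/(RL)$, then $Q\le e$ and $\tau\le1$, so (4) has no exponential factor. At $\alpha=1/L$, our powers of $2^R$ are larger than the one in (1). That factor describes only the first-order direction: for $f(\phi)=-L\phi^2/2$, the exact objective already has curvature of magnitude $4^RL$. We do not claim optimality in $R$, or for the first two terms of (4).

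**What is counted.** The bounds count communication rounds and exclude server arithmetic, which in Option II includes averaging over all groups. Option II also uploads derivative tensors, while Option I sends only vectors. Theorem 2 counts queried models, so if $K$ different models may be queried in one round, its bound is divided by $K$.
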